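# The limit shape of the optimal dividend strategy for a multidimensional insurance risk process with light-tailed claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study De Finetti's problem for $n$ branches of an insurer with compound Poisson claims, where dividends are paid until the first ruin. The dependence between the branches is arbitrary. Each branch is assumed to be profitable, to satisfy Cramér's condition, and to have a claim tail with a (possibly infinite) exponential decay rate. We prove that, as the discount rate $q$ tends to zero, the set of optimally retained surpluses, divided by $\log(1/q)$, converges to an explicit convex set. To this order each branch follows a barrier that is a concave nondecreasing function of the other surpluses. We determine when the limit barriers are constant, and we compute them for two branches that share claims proportionally.

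## 1 Introduction

The classical description of the surplus of an insurer is
$$X(t)=x+ct-\sum_{k=1}^{N_t}U^{(k)},\tag{1.1}$$
where $x$ is the initial capital, $c$ is the premium rate, $N_t$ is a Poisson process of intensity $\lambda$ and the claims $U^{(k)}$ are i.i.d. De Finetti [10] proposed to maximize the expected dividends, discounted at rate $q$, that are paid before ruin. Gerber [12] proved that a band strategy is optimal, and Loeffen and Renaud [17] gave a general condition under which one barrier suffices. Gerber, Shiu and Smith [13] approximated the best barrier by means of the Cramér–Lundberg formula. Cohen and Young [7] studied the diffusion approximation.

For several branches, $x$, $c$ and $U^{(k)}$ are vectors and the barrier is replaced by unknown free boundaries. Collaborating companies were treated by Albrecher et al. [1] and Gu et al. [14], and simultaneous ruin by Strietzel and Heinrich [19]. For dividends paid until the first ruin, Czarna and Palmowski [9] and Liu and Cheung [16] evaluated particular strategies. Azcue and Muler [4] gave a convergent numerical scheme.

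Our starting point is the paper of Azcue, Muler and Palmowski [5] on two branches that pay fixed proportions $b_1,b_2$ of every claim. They solved the case $c_1/b_1=c_2/b_2$, which reduces to one dimension. For $c_1/b_1>c_2/b_2$ they showed that the surplus should be kept in the cone $x_1/b_1\le x_2/b_2$. The structure of the optimal strategy inside this cone was left open and examined numerically. They also suggested studying other ways of sharing risk.

In this paper we locate the free boundaries to leading order as $q\to0$, for any number of branches and any dependence, under the light-tail Assumption (A) of Section 2. Write the surplus as $\xi\log(1/q)$. The limit boundary for branch $i$ is that of the convex set
$$I_i(\xi)\le 1+\min\{1,\gamma_1\xi_1,\dots,\gamma_n\xi_n\},\qquad I_i(\xi)=\sup\{\theta\cdot\xi:\ \Lambda(\theta)\le0,\ \theta_j\le 0\text{ for }j\ne i\}.$$
Here $\Lambda$ is the cumulant function of the net losses and $\gamma_j$ is the decay rate of the claim tail of branch $j$. Terms with $\gamma_j=\infty$ are omitted.

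The formula balances a gain against a cost. A marginal unit kept by branch $i$ averts ruin with probability about $q^{I_i(\xi)}$, and so saves a business worth about $1/q$. Keeping it costs interest $q$, and it is lost at rate about $q^{\gamma_j\xi_j}$ through a single claim that ruins branch $j$.

Theorem 4.2 makes this precise for every exactly optimal strategy. It needs no density for the claims and no smoothness or concavity of the value function. It does not describe the strategy within distance $o(\log(1/q))$ of the boundaries.

Exponents like $I_i$ are known from multivariate ruin theory; see Collamore [8] and, for proportional sharing, Avram et al. [3]. Comparing singular controls by advancing or delaying a marginal payment is also a classical idea; see Karatzas and Shreve [15]. The difficulty here is that a marginal unit in one branch can be worthless if the other branches have meanwhile paid out their capital. We overcome it by delaying the payments of all branches together, in the direction of the premium vector.

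Section 2 sets up the model, and Section 3 compares the value function with the survival probability. Section 4 contains the main theorem and its proof. Section 5 treats the model of [5], and Section 6 gives examples.

## 2 Model

Inequalities between vectors, the minimum $\wedge$ and the positive part are taken coordinatewise. We write $e_i$ for the unit vectors, $\mathbf 1=\sum_i e_i$, and $\|\cdot\|$ for the maximum norm. For $x\in\mathbf R^n_+=[0,\infty)^n$ we put $|x|=\mathbf 1\cdot x$.

The uncontrolled surplus is (1.1), with $x\in\mathbf R_+^n$ and all $c_i>0$. The claims are independent of $N$ and distributed as a vector $U\in\mathbf R^n_+\setminus\{0\}$. They arrive at times $T_1<T_2<\cdots$.

A dividend strategy is a nondecreasing left-continuous process $L$ with $L(0)=0$, adapted to the natural filtration of $X$. The controlled surplus and its ruin time are
$$Z=X-L,\qquad \tau=\inf\{T_k: Z(T_k)\notin\mathbf R^n_+\}.$$
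The strategy is *admissible* if $Z(t)\in\mathbf R_+^n$ for $t<\tau$ and $L$ is constant on $[\tau,\infty)$. The ruin time for $L=0$ is denoted by $\tau_0$. We set
$$V_L(x)=E_x\int_{[0,\tau)}e^{-qt}\,d|L|(t),\qquad V(x)=\sup_L V_L(x),$$
and $V=0$ outside $\mathbf R^n_+$. A strategy is *optimal* from $x$ if $V_L(x)=V(x)$.

Let
$$\Lambda(\theta)=\lambda\,(Ee^{\theta\cdot U}-1)-c\cdot\theta,$$
so that $Ee^{\theta\cdot(x-X(t))}=e^{t\Lambda(\theta)}$. The following is assumed throughout.

**Assumption (A).** For every $i$:

- $c_i>\lambda EU_i$;
- the limit $\gamma_i=-\lim_{y\to\infty}y^{-1}\log P(U_i>y)$ exists in $(0,\infty]$;
- the equation $\Lambda(Re_i)=0$ has a root $R_i\in(0,\gamma_i)$.

For profitable branches this covers exponential, gamma, phase-type and bounded claims. We put
$$\ell=\log(1/q),\qquad m=|c|-\lambda E|U|,\qquad \Theta_i=\{\theta:\Lambda(\theta)\le0,\ \theta_i\ge0,\ \theta_j\le0\text{ for }j\neq i\}.$$
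In all estimates $q$ is sufficiently small. The letter $C$ denotes positive constants that do not depend on $q$, the surplus or the strategy.

**Remark 2.1.** Multiplying $\lambda$ and $c$ by $k$ is equivalent, by a change of time, to dividing $q$ by $k$. So $q\to0$ is also the limit of a large portfolio with fixed safety loadings and a fixed discount rate.

## 3 Properties of the optimal value function

We use two standard facts; see [5, Section 3] and, for general $n$ and general claims, [4, Propositions 2.4 and 2.9, Lemma 3.2].

First, the function $u(x)=V(x)-|x|$ is continuous and nondecreasing on $\mathbf R_+^n$, and $0<u\le|c|/q$.

Second, the dynamic programming principle holds. For a stopping time $\sigma$ let
$$Y_\sigma(L)=\int_{[0,\sigma\wedge\tau)}e^{-qt}d|L|(t)+e^{-q\sigma}V(Z(\sigma))1_{\{\sigma<\tau\}}.$$
Then every admissible $L$ satisfies
$$V_L(x)\le E_xY_\sigma(L)\le V(x).\tag{3.1}$$

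A *path from $x$* is a right-continuous function $z:[0,\infty)\to\mathbf R^n_+$ such that $z(0)\le x$ and $z(t)-ct$ is nonincreasing. Before the first claim, $Z(t+)$ follows a deterministic path. Put $\rho=\lambda+q$ and
$$F(y)=|c|-\rho|y|+\lambda EV(y-U).$$

**Lemma 3.1.** *We have*
$$u(x)=\max_z\int_0^\infty e^{-\rho t}F(z(t))\,dt,\tag{3.2}$$
*where $z$ runs over the paths from $x$. Optimal strategies exist, and their initial paths are exactly the maximizers. For a maximizer and any $h\geq 0$,*
$$u(x)=\int_0^he^{-\rho t}F(z(t))\,dt+e^{-\rho h}u(z(h)).\tag{3.3}$$

**Proof.** Integration by parts shows that $E_xY_{T_1}(L)-|x|$ equals the integral in (3.2). By (3.1), its supremum is $u(x)$, and an optimal strategy begins with a maximizer.

By Helly's theorem, the paths from points of a closed bounded box form a compact subset of $L^1(e^{-\lambda t}dt)$. The constraint $z(t)\le x+ct$ is closed. The function $F$ is upper semicontinuous with linear growth, so the integral is upper semicontinuous in $z$. Hence a maximizer exists and can be chosen measurably in $x$ [6, Proposition 7.33].

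Start with any maximizer and follow the chosen one after each claim. The resulting strategy satisfies $V(x)=E_xY_{T_k}(L)$ for all $k$. The terminal term in $Y_{T_k}$ is at most $e^{-qT_k}(|x|+|c|T_k+|c|/q)$, whose mean tends to zero. So $L$ is optimal. Finally, (3.3) holds because the part of a maximizer after time $h$ is a maximizer from $z(h)$. $\square$

Let $M_i=\sup_{t\geq0}(x_i-X_i(t))$, and define on $\mathbf R^n$
$$\phi(x)=P(M\le x),\qquad \phi_*(x)=E\phi(x-U).$$
Thus $\phi$ is the survival probability without dividends. Both $\phi$ and $\phi_*$ are distribution functions. We have $\phi(0)>0$, since $\phi(x)>0$ for large $x$ and the first claim can come arbitrarily late. Conditioning on the first claim gives, for $x\ge0$ and $0<h\le\infty$,
$$\phi(x)=\int_0^h\lambda e^{-\lambda t}\phi_*(x+ct)\,dt+e^{-\lambda h}\phi(x+hc).\tag{3.4}$$
For finite $h$ it follows that
$$\phi(x+hc)-\phi(x)=\lambda\int_0^h(\phi-\phi_*)(x+ct)\,dt.\tag{3.5}$$
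In the same way, $\phi_i(y)=P(M_i\le y)$ is absolutely continuous on $[0,\infty)$, with density
$$\phi_i'(y)=(\lambda/c_i)\big(\phi_i(y)-E\phi_i(y-U_i)\big).$$

**Lemma 3.2.** *(a) For $y\ge0$, $\ C^{-1}e^{-R_iy}\le\phi_i'(y)\le Ce^{-R_iy}$.*

*(b) For $\theta\in\Theta_i$, $x\in\mathbf R^n$ and $h>0$,*
$$\phi(x)-\phi(x-he_i)\le e^{\theta_ih-\theta\cdot x}.$$
*The same bound holds for $\phi_*$, with the additional finite factor $Ee^{\theta\cdot U}$.*

**Proof.** (a) We use three classical facts [2, Chapter IV]: $1-\phi_i(y)\le e^{-R_iy}$ for all real $y$; $e^{R_iy}(1-\phi_i(y))$ tends to some $C_i>0$; and $\phi_i$ is strictly increasing on $[0,\infty)$. The first gives the upper bound. The first two and dominated convergence give $e^{R_iy}\phi_i'(y)\to R_iC_i$. The third shows that $\phi_i'$ is bounded away from zero on bounded sets.

(b) The left side is the probability that $X$ never leaves $\mathbf R^n_+$ and $X_i(t)<h$ for some $t$. At such a time $\theta\cdot X(t)\le\theta_ih$. Apply the maximal inequality to the positive supermartingale $e^{-\theta\cdot X(t)}$. For $\phi_*$, replace $x$ by $x-U$ and take expectations. $\square$

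**Lemma 3.3.** *For all $x\in\mathbf R^n_+$,*
$$\Big|u(x)-\frac mq\,\phi(x)\Big|\le C\ell.$$
*In particular, $V(0)\ge 1/(Cq)$.*

**Proof.** Integration by parts and compensation of the claims give
$$V_L(x)-|x|=\frac mq\big(1-Ee^{-q\tau}\big)-qE\int_0^\tau e^{-qt}|Z(t)|\,dt-E\big[e^{-q\tau}\,\mathbf 1\cdot Z(\tau)\big].\tag{3.6}$$

For the upper bound, note that $-\mathbf 1\cdot Z(\tau)$ is at most the total size of the ruinous claim. Since $|U|$ has an exponential moment, for a large constant $B$,
$$-E[e^{-q\tau}\mathbf 1\cdot Z(\tau)]\le B\ell+\frac\lambda qE(|U|-B\ell)^+\le C\ell .$$
Lundberg's inequality at time $t$ gives
$$P(t<\tau_0<\infty)\le\sum_iEe^{-R_iX_i(t)/2}\le\sum_ie^{t\Lambda(R_ie_i/2)},$$
and these exponents are negative. Hence $E[\tau_0;\tau_0<\infty]\le C$. As $\tau\le\tau_0$, we get $Ee^{-q\tau}\ge1-\phi(x)-Cq$, and the upper bound follows.

For the lower bound, let every branch use the constant barrier $b=2\ell/\min_jR_j$. The last two terms of (3.6) then contribute at least $-nb$. If $\tau<\tau_0$, some branch $j$ leaves the barrier at a claim time $T_k\le\tau$ and is ruined without paying again. Therefore
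$$E[e^{-q\tau};\tau<\tau_0]\le\sum_{j,k}Ee^{-qT_k}\,Ee^{-R_j(b-U_j)}\le Cq .$$
So $Ee^{-q\tau}\le1-\phi(x)+Cq$, which gives the lower bound. $\square$

Define
$$K(y)=\frac{|y|+|c|/q}{\phi(0)},\qquad r(y)=q+\lambda P(U\not\le y).$$
The nonincreasing function $r$ is the cost per unit time of holding one unit of capital.

**Lemma 3.4.** *If $x\le y$ and $y\geq0$, then*
$$V(y)-V(x)\le|y-x|+K(y)\big(\phi(y)-\phi(x)\big).\tag{3.7}$$
*If also $x\ge0$, then*
$$F(y)-F(x)\le-r(y)\,|y-x|+\lambda K(y)\big(\phi_*(y)-\phi_*(x)\big).\tag{3.8}$$

**Proof.** If $x\notin\mathbf R^n_+$, then (3.7) follows from $V(y)\le K(y)\phi(0)$.

Otherwise let $L$ be optimal from $y$, with surplus $Z$ and ruin time $\tau$. Let $X$ be the uncontrolled surplus from $x$, with ruin time $\sigma$. From $x$, use the strategy $(L-(y-x))^+$. Its surplus is $X\wedge Z$, so it is ruined at $\sigma\wedge\tau$. Until then its discounted dividends fall short of those of $L$ by at most $|y-x|$. By (3.1),
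$$V(y)-V(x)\le|y-x|+E[e^{-q\sigma}V(Z(\sigma));\sigma<\tau].$$
The integrand is at most $e^{-q\sigma}(|y|+|c|\sigma+|c|/q)\le K(y)\phi(0)$. The strong Markov property gives $\phi(y)-\phi(x)\ge\phi(0)P(\sigma<\tau)$. This proves (3.7).

For (3.8), apply (3.7) to $x-U$ and $y-U$ on the event $\{U\le y\}$. Off this event both values of $V$ vanish. $\square$

## 4 Optimal strategy

### 4.1 The limit shape

For $\xi\in\mathbf R^n_+$ define
$$I_i(\xi)=\sup_{\theta\in\Theta_i}\theta\cdot\xi,\qquad \Gamma(\xi)=\min\{1,\gamma_1\xi_1,\dots,\gamma_n\xi_n\}.$$
Here and below, terms with $\gamma_j=\infty$ are omitted from such minima. Let
$$\Omega_i=\{\xi\in\mathbf R^n_+: I_i(\xi)\le1+\Gamma(\xi)\},\qquad\Omega=\bigcap_{i=1}^n\Omega_i .$$

**Lemma 4.1.** *We have $\Omega_i=\{\xi\geq0:\xi_i\le f_i(\xi)\}$ for a function $f_i:\mathbf R^n_+\to[0,2/R_i]$ that does not depend on $\xi_i$ and is concave, nondecreasing and continuous. If $\xi_i<f_i(\xi)$, then $I_i(\xi)<1+\Gamma(\xi)$. The set $\Omega$ is compact and convex, and its largest point is $(2/R_1,\dots,2/R_n)$.*

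**Proof.** The function $I_i$ is convex, lower semicontinuous, positively homogeneous, and nonincreasing in $\xi_j$ for $j\ne i$. It vanishes when $\xi_i=0$, and $I_i(\xi)\ge R_i\xi_i$. The function $\Gamma$ is concave, continuous and nondecreasing. So $\Omega_i$ is closed and convex, contains $\{\xi_i=0\}$, lies in $\{\xi_i\le2/R_i\}$, and is stable under increasing the other coordinates. This gives a concave, nondecreasing, upper semicontinuous $f_i$.

If $\xi'\to\xi$ and $s<1$, then eventually $\xi'\ge s\xi$, and so $f_i(\xi')\ge sf_i(\xi)$. Hence $f_i$ is continuous.

If $\xi_i<f_i(\xi)$, then $s\xi\in\Omega_i$ for some $s>1$. Thus $sI_i(\xi)\le1+s\Gamma(\xi)$, which gives the strict inequality.

Finally, let $\theta\in\Theta_i$ and $t=-\sum_{j\ne i}\theta_j/R_j$. The vector $\theta_ie_i/(1+t)$ is a convex combination of $\theta$ and the vectors $R_je_j$, so $\Lambda\le0$ there. Hence $\theta_i\le R_i(1+t)$, that is, $\sum_j\theta_j/R_j\le1$. So $I_i\le2$ at the point $(2/R_j)_j$, where $\Gamma=1$. $\square$

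Let $\mathcal S_q$ be the set of *optimally retained surpluses*: the values of $Z(0+)$ over all initial surpluses and all optimal strategies. Call $\xi\in\mathbf R^n_+$ *$i$-regular* if $\xi_j>0$ for every $j\ne i$ with $\gamma_j=\infty$. If all $\gamma_j$ are finite, every point is $i$-regular.

**Theorem 4.2.** *Under Assumption (A) the following hold.*

*(i) As $q\to0$, the set $\mathcal S_q/\ell$ converges to $\Omega$ in the Hausdorff distance.*

*(ii) For each $\varepsilon>0$ there is $q_0>0$ with the following property. Let $q<q_0$, let $i$ be a branch, and let $x\in\mathbf R^n_+$ satisfy $x_j\ge\varepsilon\ell$ for every $j\ne i$ with $\gamma_j=\infty$. Then every optimal strategy from $x$ satisfies*
$$\big|Z_i(0+)-\min\{x_i,\ \ell f_i(x/\ell)\}\big|\le\varepsilon\ell .$$
*If moreover $x_i\le\ell f_i(x/\ell)-\varepsilon\ell$, then branch $i$ pays nothing before time $1\wedge T_1$.*

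*(iii) If $q\to0$ and $x/\ell\to\xi$, where $\xi$ is $i$-regular and $\xi_i<f_i(\xi)$, then*
$$V(x+e_i)-V(x)-1=q^{\,I_i(\xi)-1+o(1)}.$$

An optimal strategy almost surely continues optimally from the surplus reached at any stopping time before ruin. So (ii) describes its behaviour at later times as well.

### 4.2 Optimal strategy above the barrier

**Proposition 4.3.** *For each $\theta\in\Theta_i$ there is a constant $C_\theta$ such that every $x\in\mathcal S_q$ with $x_i\ge2+c_i$ satisfies*
$$r(x+c)\le C_\theta\,(|x|+1/q)\,e^{-\theta\cdot x}.$$

**Proof.** By Lemma 3.1 there is a maximizer $z$ of (3.2) with $z(0)=x$. For $t\le1$ we have $z(t)\le x+c$, so $r(z(t))\ge r(x+c)$. Also $K(z(t))\le e^{qt}K(x)$ for all $t$.

*Case 1: $z_i(t)>x_i-1$ for all $t\in[0,1]$.* Put $H=2+c_i$. Let $z'$ be obtained from $z$ by replacing $z_i(t)$ with $\min\{z_i(t),x_i-H+c_it\}$. This is a path from $x$, and $z_i-z_i'\ge1$ on $[0,1]$. Since $\phi_*$ is a distribution function,
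$$\phi_*(z(t))-\phi_*(z'(t))\le\phi_*(x+ct)-\phi_*(x+ct-He_i).$$
The optimality of $z$, (3.8) and (3.4) now give
$$0\le\int_0^\infty e^{-\rho t}\big(F(z(t))-F(z'(t))\big)dt\le-e^{-\rho}r(x+c)+K(x)\big(\phi(x)-\phi(x-He_i)\big).$$
The claim follows from Lemma 3.2(b).

*Case 2: $z_i(t)\le x_i-1$ for some $t\le1$.* Let $g(s)$ be the value of $\phi_*$ at the point $x+c$ with its $i$-th coordinate replaced by $s$. By Lemma 3.2(b),
$$g(x_i+c_i)-g(x_i-1)\le\eta:=C_\theta e^{-\theta\cdot x}.$$
We choose a level by the rising sun argument. Let $a$ maximize the upper semicontinuous function $g(s)-2\eta s$ on $[x_i-1,x_i+c_i]$. Comparison with the left endpoint gives $a\le x_i-1/2$. Moreover,
$$g(s)-g(a)\le2\eta(s-a)\qquad\text{for }a\le s\le x_i+c_i .$$

Let $t_0=\inf\{t:z_i(t)\le a\}$. By right-continuity, $0<t_0\le1$ and $z_i(t_0)\le a$. Replacing $z_i$ by the constant $a$ on $[0,t_0)$ therefore yields a path $z'$ from $x$. For $t<t_0$ we have $\phi_*(z(t))-\phi_*(z'(t))\le g(z_i(t))-g(a)$. Hence (3.8) gives
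$$F(z(t))-F(z'(t))\le(z_i(t)-a)\big(2\lambda e^qK(x)\eta-r(x+c)\big).$$
The first factor is positive and $z$ is a maximizer. So the second factor is nonnegative, which is the claim. $\square$

**Corollary 4.4.** *There is $B$ such that $\mathcal S_q\subset[0,B\ell]^n$ for small $q$. If $x\in\mathcal S_q$ and $x/\ell\to\xi$ along a sequence $q\to0$, then $\xi\in\Omega$.*

**Proof.** Apply Proposition 4.3 to a largest coordinate $x_i$, with $\theta=R_ie_i$. Either $x_i<2+c_i$ or $q\le C(nx_i+1/q)e^{-R_ix_i}$. This proves the first assertion.

For the second, fix $i$. If $\xi_i=0$, then $\xi\in\Omega_i$. If $\xi_i>0$, we use that $r(x+c)\ge q^{\Gamma(\xi)+o(1)}$ by Assumption (A). Proposition 4.3 then gives $\theta\cdot\xi\le1+\Gamma(\xi)$ for every $\theta\in\Theta_i$. $\square$

### 4.3 Optimal strategy below the barrier

For $0<\delta<1$, consider the set of states in which branch $i$ is much closer to ruin than the others:
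$$E_{i,\delta}=\{y\ge0:\ |y|\le1/q,\ \ R_iy_i\le\delta\ell,\ \ R_jy_j\ge2\delta\ell\text{ for }j\ne i\}.$$
In the next lemma, $y$ stands for the uncontrolled surplus and $z$ for the controlled one. We do not assume that $z$ lies in $E_{i,\delta}$.

**Lemma 4.5.** *Fix $\delta\in(0,1)$. Let $y\in E_{i,\delta}$, $0\le z\le y$, $0<h\le1$ and $z_i+hc_i\le y_i$. Then, for small $q$ and uniformly in $y,z,h$,*
$$u\big((z+hc)\wedge y\big)-u(z)\ge h\big[C^{-1}q^{\delta-1}-C\big(u(y)-u(z)\big)\big].$$

**Proof.** Lemma 3.3 gives $F\le(\lambda m/q)\phi_*+C\ell$ on $\mathbf R_+^n$. Every path from $z$ lies below $z+ct\le y+ct$. So (3.3) and (3.4) give
$$u(z)\le\frac mq\big(\phi(y)-e^{-\lambda h}\phi(y+hc)\big)+C\ell h+e^{-\lambda h}u(z+hc).$$
Multiply by $e^{\lambda h}$, rearrange, and use $(m/q)\phi(y)\le u(y)+C\ell$. This yields
$$u(z+hc)-u(z)\ge\frac mq\big(\phi(y+hc)-\phi(y)\big)-Ch\big(\ell+u(y)-u(z)\big).\tag{4.1}$$

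For $v=y+ct$ with $0\le t\le1$, Lemma 3.2(a) and Lundberg's inequality give
$$(\phi-\phi_*)(v)\ge\phi_i(v_i)-E\phi_i(v_i-U_i)-\sum_{j\ne i}e^{-R_jv_j}\ge C^{-1}q^\delta-nq^{2\delta}.$$
By (3.5), the first term on the right of (4.1) is therefore at least $C^{-1}hq^{\delta-1}$.

The points $z+hc$ and $(z+hc)\wedge y$ differ only in coordinates $j\ne i$ with $y_j<z_j+hc_j\le y_j+hc_j$. By (3.7) and Lemma 3.2(a),
$$u(z+hc)-u\big((z+hc)\wedge y\big)\le\frac Cq\sum_{j\ne i}P(y_j<M_j\le y_j+hc_j)\le Chq^{2\delta-1}.$$
Both $q^{2\delta-1}$ and $\ell$ are $o(q^{\delta-1})$, so the lemma follows. $\square$

**Lemma 4.6.** *Fix $B>0$ and $\delta\in(0,1)$. Let $|x|\le B\ell$, let $\sigma\le B\ell$ be a stopping time, let $L$ be admissible from $x$, and let $0<h\le1$. Suppose that on an event $A$,*
$$\sigma<\tau_0,\qquad X(\sigma)\in E_{i,\delta},\qquad L_i(\sigma)\ge hc_i .$$
*Then, for small $q$ and with $C$ independent of $\sigma$, $A$ and $h$,*
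$$V(x)-V_L(x)\ge h\Big[C^{-1}q^{\delta-1}P(A)-C\ell^2\big(q+P(\tau_0\le\sigma)\big)\Big].$$

**Proof.** Put $\Delta=V(x)-V_L(x)$ and $\mathcal E=\Delta+\ell^2(q+P(\tau_0\le\sigma))$. By (3.1), every admissible $L'$ satisfies $E[Y_\sigma(L')-Y_\sigma(L)]\le\Delta$. We make two choices of $L'$. Note that $e^{-q\sigma}\ge1/2$ and $|L(\sigma)|\le C\ell$.

First take $L'=0$. Then
$$Y_\sigma(0)-Y_\sigma(L)\ge\begin{cases}\frac12\big(u(X(\sigma))-u(Z(\sigma))\big)-Cq\ell^2&\text{if }\sigma<\tau,\\ \frac12V(0)-C\ell&\text{if }\tau\le\sigma<\tau_0,\\ -C\ell&\text{if }\tau_0\le\sigma.\end{cases}$$
Taking expectations and using $V(0)\ge1/(Cq)$, we obtain
$$E\big[u(X(\sigma))-u(Z(\sigma));\ \sigma<\tau\big]+q^{-1}P(\tau\le\sigma<\tau_0)\le C\mathcal E.\tag{4.2}$$

Next take $L'=(L-hc)^+$. This strategy is admissible, with surplus $Z'=(Z+hc)\wedge X\ge Z$. It withholds the amounts $L\wedge hc$, whose total is at most $h|c|$. If $\sigma<\tau$, these amounts are still part of $Z'(\sigma)$, so only the interest on them is lost. Hence
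$$Y_\sigma(L')-Y_\sigma(L)\ge\begin{cases}\frac12\big(u(Z'(\sigma))-u(Z(\sigma))\big)-h|c|q\sigma&\text{if }\sigma<\tau,\\-h|c|&\text{if }\tau\le\sigma.\end{cases}$$

The difference $u(Z'(\sigma))-u(Z(\sigma))$ is nonnegative. On $A\cap\{\sigma<\tau\}$ we bound it by Lemma 4.5, with $y=X(\sigma)$ and $z=Z(\sigma)$. By (4.2), this event has probability at least $P(A)-Cq\mathcal E$, and $P(\tau\le\sigma)\le C\mathcal E$. Taking expectations and using (4.2) once more gives
$$\Delta\ge h\big[C^{-1}q^{\delta-1}P(A)-C\mathcal E\big].$$
Since $h\le1$, the multiple of $\Delta$ on the right can be absorbed into the left side. $\square$

We now find the cheapest route to $E_{i,\delta}$. Let $\Lambda^*(w)=\sup_\theta(\theta\cdot w-\Lambda(\theta))$.

**Lemma 4.7.** *Suppose that $\xi$ has positive coordinates and that $I_i$ is finite near $\xi$. Then*
$$I_i(\xi)=\inf\{t\Lambda^*(w):\ t>0,\ tw_i=\xi_i,\ tw_j\le\xi_j\text{ for }j\ne i\}.$$

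**Proof.** Define $\hat I$ on $\mathbf R^n$ by the same infimum, with $tw_i\ge\xi_i$ in place of the equality. At a point with positive coordinates this changes nothing, because $t$ can be decreased.

The function $\hat I$ is nonnegative, convex, positively homogeneous and not identically infinite. Its closure is therefore the support function of $\{\theta:\theta\cdot\zeta\le\hat I(\zeta)\text{ for all }\zeta\}$ [18, Corollary 13.2.1]. A vector $\theta$ is in this set exactly when $\theta_i\ge0$, $\theta_j\le0$ for $j\ne i$, and $\theta\cdot w\le\Lambda^*(w)$ for all $w$. As $\Lambda$ is convex and lower semicontinuous, the last condition means $\Lambda(\theta)\le0$.

So the closure of $\hat I$ is $I_i$. A proper convex function agrees with its closure in the interior of the set where the closure is finite [18, Theorem 7.4 and Corollary 7.4.1]. $\square$

**Proposition 4.8.** *Let $\xi$ be $i$-regular with $\xi_i<f_i(\xi)$, and let $x/\ell\to\xi$ as $q\to0$. Let $0<h\le1$, and let $L$ be an admissible strategy from $x$ under which branch $i$ pays at least $hc_i$ during $[0,1)$ if no claim arrives. Then, uniformly in $h$ and $L$,*
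$$V(x)-V_L(x)\ge h\,q^{\,I_i(\xi)-1+o(1)}.$$

**Proof.** Put $\Gamma_0=\Gamma(\xi)$ if all coordinates of $\xi$ are positive, and $\Gamma_0=0$ otherwise. If $\xi_i>0$, regularity gives $\Gamma_0=\Gamma(\xi)$. If $\xi_i=0$, then $I_i(\xi)=0$. So, by Lemma 4.1, $I_i(\xi)<1+\Gamma_0$ in both cases. Fix $\varepsilon>0$ such that
$$(\lambda+6)\varepsilon<\min\{1,\ 1+\Gamma_0-I_i(\xi)\}.\tag{4.3}$$

*Step 1: the route.* For small $a\in(0,\varepsilon]$, the point $\xi^a=\xi+ac$ is interior to $\Omega_i$. Moreover,
$$I_i(\xi^a)\le I_i(\xi+ac_ie_i)\le I_i(\xi)+\varepsilon,$$
because $t\mapsto I_i(\xi+te_i)$ is convex and finite for small $t\geq0$. The function $I_i$ is finite, hence continuous, near $\xi^a$.

Let $\nu_i=1/(2R_i)$ and $\nu_j=3/R_j$ for $j\ne i$. Apply Lemma 4.7 at $\xi^a-\delta\nu$, for a small $\delta\in(0,\varepsilon]$. We obtain $t_*>0$ and $w$ such that
$$J:=t_*\Lambda^*(w)\le I_i(\xi)+2\varepsilon,$$
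and the endpoint $\zeta=\xi^a-t_*w$ satisfies $\zeta_i=\delta\nu_i$ and $\zeta_j\ge\delta\nu_j$.

Let $\beta>0$ be small, and put $D(t)=X(a\ell+t)-X(a\ell)+wt$. Set $\sigma=T_1$ if $T_1\le a\ell$. Otherwise set
$$\sigma=a\ell+\min\big\{t_*\ell,\ \inf\{t:\|D(t)\|>\beta\ell\}\big\}.$$
Let
$$A=\Big\{T_1>a\ell,\ \sup_{t\le t_*\ell}\|D(t)\|\le\beta\ell\Big\}.$$
For small $q$, if $T_1>a\ell$, $s\in[0,1]$ and $\|D(st_*\ell)\|\le\beta\ell$, then
$$\big\|X(a\ell+st_*\ell)-\ell\big((1-s)\xi^a+s\zeta\big)\big\|\le2\beta\ell.\tag{4.4}$$
Both $\xi^a$ and $\zeta$ have positive coordinates. So, for small $\beta$ and $q$, the event $A$ satisfies the hypotheses of Lemma 4.6.

*Step 2: the probability of $A$.* The lower bound in Cramér's theorem [11, Corollary 6.1.6] gives, for each $\eta>0$,
$$P(\|D(t)\|<\eta t)\ge e^{-t(\Lambda^*(w)+o(1))}\qquad(t\to\infty).$$
Divide $[0,t_*\ell]$ into $k$ equal blocks, and require the increment of $D$ over each block to have norm less than $\beta\ell/(2k)$. The process $D(t)-(c+w)t$ is nonincreasing. So this requirement implies $\sup\|D\|\le\beta\ell/2+\|c+w\|t_*\ell/k$, which is at most $\beta\ell$ for a large fixed $k$. By independence,
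$$P(A)\ge q^{\lambda a+J+o(1)}.\tag{4.5}$$

*Step 3: ruin on the way.* Choose $\theta$ with $t_*(\theta\cdot w-\Lambda(\theta))\ge J-\varepsilon/2$. For small $\beta$, the exponential Chebyshev inequality gives
$$P(\|D(st_*\ell)\|\le\beta\ell)\le q^{sJ-\varepsilon},\qquad0\le s\le1.$$

Choose $\gamma_j'\in[0,\gamma_j)$ with $\gamma_j'\xi_j\ge\Gamma_0-\varepsilon$. Then $P(U\not\le y)\le C\sum_je^{-\gamma_j'y_j}$. For small $\beta$ it follows that
$$P(U\not\le y)\le Cq^{(1-s)\Gamma_0-2\varepsilon}\qquad\text{whenever }y\ge\ell\big((1-s)\xi-2\beta\mathbf 1\big).$$

Ruin by time $\sigma$ is caused either by a first claim before time $a\ell$, or by a claim arriving while (4.4) holds. The compensation formula therefore gives
$$P(\tau_0\le\sigma)\le Cq^{\Gamma_0-2\varepsilon}+C\ell\int_0^1q^{sJ+(1-s)\Gamma_0-3\varepsilon}ds\le C\ell\,q^{\min\{J,\Gamma_0\}-3\varepsilon}.\tag{4.6}$$

*Step 4: conclusion.* Insert (4.5) and (4.6) into Lemma 4.6, and use $\Gamma_0\le1$ and $a,\delta\le\varepsilon$. We get
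$$V(x)-V_L(x)\ge h\Big[q^{J-1+(\lambda+1)\varepsilon+o(1)}-C\ell^3q^{\min\{J,\Gamma_0\}-3\varepsilon}\Big].$$
By (4.3), the first term dominates. Since $J\le I_i(\xi)+2\varepsilon$ and $\varepsilon$ can be arbitrarily small, the proposition follows. $\square$

### 4.4 Proof of Theorem 4.2

*Part (iii).* For the lower bound, apply Proposition 4.8 at $x+e_i$ to the strategy that pays $e_i$ at once and continues optimally. For the upper bound, (3.7) and Lemma 3.2(b) give $V(x+e_i)-V(x)-1\le Cq^{-1}e^{-\theta\cdot x}$ for every $\theta\in\Theta_i$.

*Part (ii), for bounded $x/\ell$.* By compactness and the continuity of $f_i$, it suffices to consider a sequence $q\to0$ along which $x/\ell\to\xi$ and $Z(0+)/\ell\to\zeta$, with $\xi$ an $i$-regular point.

If $\xi_i<f_i(\xi)$, Proposition 4.8 shows that for small $q$ any payment by branch $i$ before $1\wedge T_1$ is strictly suboptimal. This proves the last assertion of (ii).

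By Corollary 4.4, $\zeta\in\Omega$. Since $\zeta\le\xi$ and $f_i$ is nondecreasing, $\zeta_i\le\min\{\xi_i,f_i(\xi)\}$. Suppose this inequality is strict. Let $x'$ be $x$ with its $i$-th coordinate replaced by $Z_i(0+)$. For small $q$,
$$Z(0+)\le x'\le x'+e_i\le x.$$
By (3.3) with $h=0$, $u(Z(0+))=u(x)$. As $u$ is nondecreasing, $u(x'+e_i)=u(x')$. This contradicts (iii) at $x'$. Hence $\zeta_i=\min\{\xi_i,f_i(\xi)\}$.

*Part (ii), for all $x$.* Take $B$ as in Corollary 4.4, larger than $\varepsilon$ and than every $2/R_j$. The maximizing paths from $x$ and from $x\wedge B\ell\mathbf 1$ are the same. Apply the bounded case at $\ell\xi$ and at $\ell(\xi\wedge B\mathbf 1)$, for an $i$-regular $\xi$ with $\xi_i=B$. This shows that $f_i(\xi)=f_i(\xi\wedge B\mathbf 1)$. The assertions for $x$ are therefore equivalent to those for $x\wedge B\ell\mathbf 1$.

*Part (i).* By Corollary 4.4, $\mathcal S_q/\ell$ eventually lies in any neighbourhood of $\Omega$. Conversely, let $\xi\in\Omega$ and start from $\ell(\xi+\varepsilon\mathbf 1)$. By (ii), $Z_i(0+)/\ell$ tends to $\min\{\xi_i+\varepsilon,f_i(\xi+\varepsilon\mathbf 1)\}$, which lies in $[\xi_i,\xi_i+\varepsilon]$. Thus the distance from $\xi$ to $\mathcal S_q/\ell$ tends to zero. The convergence is uniform because $\Omega$ is compact. $\square$

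### 4.5 When the limit barriers are constant

**Corollary 4.9.** *We have $I_i(\xi)=R_i\xi_i$ on $\mathbf R^n_+$ if and only if*
$$\lambda E\big[U_je^{R_iU_i}\big]\le c_j\qquad\text{for all }j\ne i.\tag{4.7}$$
*In that case*
$$f_i(\xi)=\frac{1+\min\{1,\ \min_{j\ne i}\gamma_j\xi_j\}}{R_i}.\tag{4.8}$$
*For $n\ge2$, the set $\Omega$ is a product of intervals if and only if (4.7) holds for every $i$ and every $\gamma_j$ is infinite.*

**Proof.** By Hölder's inequality, $\Lambda$ is finite and smooth near $R_ie_i$. Also $\partial_i\Lambda(R_ie_i)>0$. Condition (4.7) says that $\partial_j\Lambda(R_ie_i)\le0$ for $j\ne i$.

If it holds, convexity gives $0\ge\Lambda(\theta)\ge\partial_i\Lambda(R_ie_i)(\theta_i-R_i)$ for $\theta\in\Theta_i$. So $\theta_i\le R_i$ and $I_i(\xi)=R_i\xi_i$. Formula (4.8) follows because $R_i<\gamma_i$. If it fails for some $j$, we can slightly decrease $\theta_j$ and then increase $\theta_i$ while keeping $\Lambda\le0$. Hence $I_i(e_i)>R_i$.

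If $\Omega$ is a product of intervals, it equals $\prod_i[0,2/R_i]$ and so contains $2e_i/R_i$. This forces $I_i(e_i)=R_i$ and $\gamma_j=\infty$ for $j\ne i$. The converse follows from (4.8). $\square$

## 5 Proportional claim sharing

We return to the model of [5], where $U=(b_1W,b_2W)$ for a scalar claim $W$. In this section the surplus of branch $k$ is measured in units of $b_k$. The sets $\Omega_i$ simply rescale under this change, since $\theta\cdot\xi$ and $\gamma_j\xi_j$ are unaffected.

Put $p_k=c_k/b_k$ and $\kappa(s)=\lambda(Ee^{sW}-1)$, and let $\gamma$ be the decay rate of the tail of $W$. Then
$$\Lambda(\theta)=\kappa(\theta_1+\theta_2)-p_1\theta_1-p_2\theta_2,\qquad\kappa(R_k)=p_kR_k .$$
The half-line called $\mathcal M$ in [5] is now the diagonal.

If $p_1=p_2$, then $\Theta_i$ contains all positive multiples of $e_i-e_j$, $j\ne i$. So $\Omega$ is a segment of $\mathcal M$, in agreement with [5]. Assume now that $p_1>p_2$, so that $R_2<R_1<\gamma$. Define the concave function
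$$\pi(s)=\frac{p_1s-\kappa(s)}{p_1-p_2}.$$
It satisfies $\pi(0)=\pi(R_1)=0$ and $\pi(R_2)=R_2$.

**Proposition 5.1.** *Under Assumption (A), with $p_1>p_2$, the limit barriers are*
$$f_1(\xi_2)=\min\Big\{\xi_2,\ \inf_{R_1\le s<\gamma}\frac{2-\pi(s)\xi_2}{s-\pi(s)}\Big\},$$
$$f_2(\xi_1)=\xi_1+\min_{0<s\le R_2}\frac{1+\min\{1,\gamma\xi_1\}-s\xi_1}{\pi(s)}\qquad(\xi_1\le2/R_2),$$
*and $f_2(\xi_1)=2/R_2$ for $\xi_1\ge2/R_2$. Moreover, $f_1(t)=t$ if and only if $t\le2/\gamma$.*

**Proof.** With $s=\theta_1+\theta_2$, the inequality $\Lambda(\theta)\le0$ becomes $\theta_2\le\pi(s)$, and $\theta\cdot\xi=s\xi_1+\theta_2(\xi_2-\xi_1)$. The set $\Theta_1$ is given by $\theta_2\le\min\{0,s,\pi(s)\}$. The set $\Theta_2$ is given by $s\le\theta_2\le\pi(s)$, which forces $0\le s\le R_2$.

For $\xi_1>\xi_2$ this gives $I_1(\xi)=\infty$ and $I_2(\xi)=R_2\xi_2$. For $\xi_1\le\xi_2$ it gives
$$I_1(\xi)=\sup_{R_1\le s<\gamma}\big[s\xi_1+\pi(s)(\xi_2-\xi_1)\big],\qquad I_2(\xi)=\max_{0\le s\le R_2}\big[s\xi_1+\pi(s)(\xi_2-\xi_1)\big].$$
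In this cone $\Gamma(\xi)=\min\{1,\gamma\xi_1\}$, and $I_1(\xi)\le\gamma\xi_1$ when $\gamma$ is finite. So $\Omega_1=\{\xi_1\le\xi_2,\ I_1(\xi)\le2\}$. Also $(t,t)\in\Omega_2$ for $t\le2/R_2$.

Solving the linear inequalities for $\xi_1$ and for $\xi_2$ gives the two formulas. Beyond $2/R_2$, the function $f_2$ is constant by monotonicity. The last assertion follows from $I_1(t,t)=\gamma t$ for $t>0$. $\square$

The computations in [5] indicated that the first branch should sometimes leave $\mathcal M$ by paying a lump sum. For small $q$ we can prove this and find the threshold.

**Corollary 5.2.** *In the setting of Proposition 5.1, let the initial surplus be $\ell(t,t)$, with $t>0$ fixed. If $t\le2/\gamma$, every optimal initial payment is $o(\ell)$. If $t>2/\gamma$, every optimal strategy immediately moves the surplus into $\{x_1<x_2\}$, to a distance of order $\ell$ from $\mathcal M$.*

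**Proof.** By Theorem 4.2 and Proposition 5.1, $Z(0+)/\ell\to(f_1(t),\min\{t,2/R_2\})$. This limit is $(t,t)$ for $t\le2/\gamma$. For $t>2/\gamma$ we have $f_1(t)<t$ and $f_1(t)\le2/R_1<2/R_2$. $\square$

## 6 Examples

### 6.1 Independent branches

If each claim affects a single branch, then $\lambda E[U_je^{R_iU_i}]=\lambda EU_j<c_j$ for $j\ne i$. So (4.8) applies. For two branches with finite $\gamma_1,\gamma_2$, the set $\Omega$ is the hexagon with vertices
$$(0,0),\quad\Big(\frac1{R_1},0\Big),\quad\Big(\frac2{R_1},\frac1{\gamma_2}\Big),\quad\Big(\frac2{R_1},\frac2{R_2}\Big),\quad\Big(\frac1{\gamma_1},\frac2{R_2}\Big),\quad\Big(0,\frac1{R_2}\Big).$$
Thus, to leading order, when one branch is close to ruin the other halves its barrier.

For bounded claims, $\Omega$ is the full rectangle. Even so, Proposition 4.3 shows that a retained surplus with $x_2=0$ has $x_1\le\ell/R_1+O(1)$. The condition on the branches with $\gamma_j=\infty$ in Theorem 4.2(ii) therefore cannot be removed.

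### 6.2 Proportionally shared exponential claims

In the setting of Proposition 5.1, let $W$ be exponential with parameter $\gamma$. Then $\kappa(s)=\lambda s/(\gamma-s)$ and $R_k=\gamma-\lambda/p_k$. With $t=(\xi_2-\xi_1)/(p_1-p_2)\ge0$,
$$\sup_{s<\gamma}\big[s\xi_1+\pi(s)(\xi_2-\xi_1)\big]=\Big(\sqrt{\gamma(\xi_1+p_1t)}-\sqrt{\lambda t}\Big)^2 .$$
This equals $I_1(\xi)$ when the maximizing $s$ is at least $R_1$. Otherwise $I_1(\xi)=R_1\xi_1$.

The limit barrier of the first branch therefore follows $\mathcal M$ up to $(2/\gamma,2/\gamma)$. It leaves $\mathcal M$ tangentially along the parabolic arc
$$\xi_k=\frac{(\sqrt2+\sqrt{\lambda t})^2}{\gamma}-p_kt\quad(k=1,2),\qquad0\le t\le\frac{2\lambda}{(\gamma p_1-\lambda)^2},$$
and then continues along the line $\xi_1=2/R_1$.

Example 1 of [5] has $b_1=b_2=1/2$, $c_1=2$, $c_2=1$, $\lambda=1$ and $\gamma=0.6$. Here (4.7) holds for $i=2$. In the original monetary units, the second barrier is $f_2(\xi_1)=\min\{10,\,5+6\xi_1\}$. The boundary of $\Omega$ passes through
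$$(0,0),\quad\Big(\frac53,\frac53\Big),\quad\Big(\frac{20}7,\frac{190}{49}\Big),\quad\Big(\frac{20}7,10\Big),\quad\Big(\frac56,10\Big),\quad(0,5).$$
Its second piece is the parabolic arc, and the other pieces are segments.

In [5] the boundary of the second branch was observed to be steeper than $c_2/c_1=1/2$ at $q=0.05$. The limit boundary has a steep part, of slope $6$, but it also has a horizontal part. So that observation cannot hold along the whole boundary as $q\to0$. At $q=0.05$ we have only $\ell\approx3$, and the leading-order shape is not an accurate numerical approximation there.
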